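# The Minimax Regret of Low-Rank Matrix Bandits with Dual-Graph Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix bandits with graph information assume that the reward matrix has low rank and varies smoothly over a user graph and an item graph. We ask what these two assumptions are worth together. For Gaussian rewards, any rank bound $r\ge2$ and any two non-degenerate weighted graphs, we find the minimax regret as a function of the horizon $T$ and the smallest nonzero singular value $\sigma$. The bounds match up to logarithms, a polynomial in $r$ and an additive $\sigma^{-2}$. At fixed $\sigma$, the answer is the sum of the regrets of the two single-graph problems. As $\sigma$ decreases, the graphs interact through two explicit terms. On two long paths, either assumption alone leaves linear regret, while together they give $\tilde\Theta(T^{3/4}\sigma^{-1/4}+(T/\sigma)^{2/3})$. The algorithm needs no incoherence condition and no given exploration distribution.

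## 1. Introduction

In a matrix bandit, a decision-maker repeatedly selects a (user, item) pair and observes a noisy reward. An advertising platform, for example, has far more pairs than it can try, so it must generalize across them. It can assume that a few latent factors explain the rewards, which makes the reward matrix low rank. It can also assume that connected users, and similar ads, have similar rewards on average.

Wang et al. (2025) combine these assumptions through a nuclear norm and a Laplacian penalty on the graph of actions. Their regret bound multiplies the usual low-rank bound by a graph factor $\zeta$, stated to lie in $(0,1]$. They give no lower bound. Moreover, their Appendix B sets $\zeta=\|A\|\|B\|$ for matrices satisfying $\|A^{-1}\|,\|B^{-1}\|\le1$, which forces $\zeta\ge1$. The size of the gain is therefore open, and we use none of their theorems.

Our question is the following. *Given the user graph, the item graph and the signal strength, what is the best possible regret?* We answer it for the linear link and the Cartesian product of the two graphs. There are three contributions.

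1. **Method.** Estimating the singular subspaces leaves a residual that is small entrywise, but a generic linear bandit amplifies such a residual by the square root of the dimension. We avoid this loss by building random surrogates of the reward matrix whose residuals lie in known ellipsoids. These certify the reward estimates action by action.

2. **Theory.** We prove an upper bound for all weighted graphs and a matching lower bound for all non-degenerate ones. Both are expressed through quantities computed from each graph separately.

3. **Examples.** We show that graph information changes the exponents of $T$ and $\sigma$. It can make the regret sublinear where every method that uses only one of the two structures has linear regret.

### 1.1. Related Literature

#### 1.1.1. Low-Rank Matrix Bandits

Jun et al. (2019) introduced subspace exploration followed by an almost low-dimensional linear bandit, an outline that we keep. Lu et al. (2021), Kang et al. (2022) and Jang et al. (2024) extended and sharpened it. Jedra et al. (2024) use entrywise subspace estimates and a misspecified linear bandit. These bounds grow polynomially with the matrix dimensions. The amplification of misspecification is analyzed by Lattimore et al. (2020). Our lower bound uses informative but costly actions, an idea taken from Hao et al. (2020).

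#### 1.1.2. Bandits with Graph Information

Spectral bandits (Valko et al. 2014, Kocák et al. 2020) and their multi-user relatives (Cesa-Bianchi et al. 2013, Wu and Amini 2026) exploit Laplacian smoothness without a rank constraint. The two structures are combined for offline estimation by Koltchinskii and Rangel (2013) and Rao et al. (2015).

The closest antecedent of our fixed-$\sigma$ result is Shah et al. (2020). They estimate a low-rank Lipschitz function from given anchor rows and columns, at the sample cost of a single variable. Here the anchors are unknown, smoothness holds only on average, and exploration incurs regret. On two paths, estimating at the single-variable rate and then committing would give $T^{4/5}$ instead of $T^{3/4}$.

We also borrow several tools:

- greedy interpolation points (De Marchi et al. 2005) and harmonic interpolation (Zhu et al. 2003);
- maximal-volume submatrices (Goreinov and Tyrtyshnikov 2001) and Levin's multiscale sampling (see Goldreich 2014);
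- sparse grids (Smolyak 1963);
- elimination with robust means (Camilleri et al. 2021);
- confidence bounds from extremes of independent replicates (Kuchibhotla et al. 2024).

### 1.2. Notations and Preliminaries

For a function on a finite set, $\|\cdot\|_2$ is the root mean square and $\|\cdot\|_\infty$ is the largest absolute value. Unsubscripted norms are Euclidean or operator norms. We write $(a\otimes b)(x,y)=a(x)b(y)$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide polynomials in $r$ and $\log(n_1n_2T)$, where $n_1,n_2$ are the numbers of users and items.

A graph on $n$ vertices with weights $w_{xx'}\ge0$ has energy
$$\mathcal E(a)=\frac1n\sum_{\{x,x'\}}w_{xx'}\,(a(x)-a(x'))^2 .$$

**Definition 1 (Landmarks and resolution).** Let $\rho(x,S)=\sup\{|a(x)|:a|_S=0,\ \mathcal E(a)\le1\}$. Its square is the normalized effective resistance from $x$ to $S$. Choose a vertex $x_1$ arbitrarily. Given $S_N=\{x_1,\dots,x_N\}$, put $\rho_N=\max_x\rho(x,S_N)$, and for $N<n$ let $x_{N+1}$ attain the maximum. The $x_j$ are the *landmarks*. The *resolution* at budget $s\ge1$ is
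$$\varepsilon(s)=\min\Big\{1,\ \min_{1\le N\le n}\big(N/s+\rho_N^2\big)^{1/2}\Big\}.$$

The function $\varepsilon(s)$ is nonincreasing, and $s\varepsilon(s)^2\ge1$ is nondecreasing. When $\varepsilon(s)<1$, let $N(s)$ be the smallest minimizer. Let $\Pi^s a$ be the function of least energy that agrees with $a$ on $S_{N(s)}$, and let $\mathcal S^s$ be the range of $\Pi^s$.

**Definition 2 (Graph coherence).** For $\sigma\in(0,1]$,
$$\kappa=\max\{\|v\|_\infty:\ \|v\|_2\le1,\ \mathcal E(v)\le\sigma^{-2},\ \|v\|_\infty\le\sigma^{-1}\}\in[1,\sigma^{-1}].$$

**Definition 3 (Ellipsoid).** An *$\eta$-ellipsoid* is a set of functions $\{z\mapsto\langle\phi(z),\theta\rangle:\|\theta\|\le1\}$, where the feature map satisfies $\max_z\|\phi(z)\|\le\eta$.

### 1.3. Organization of This Paper

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the bounds, Section 5 evaluates them, and Section 6 concludes. Proofs are in the supplemental material.

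## 2. Problem Formulation

Subscripts $1$ and $2$ refer to the user graph and the item graph. An action is a pair $z=(x,y)$, and pulling it returns $f(z)$ plus noise. In the notation of Wang et al. (2025), $f(x,y)=\langle \boldsymbol p_x\odot \boldsymbol q_y,\Theta^*\rangle$. Our upper bound holds for any features, and our lower bound takes them to be one-hot.

The action graph is the Cartesian product of the two graphs. Its Laplacian penalty, divided by $n_1n_2$, is
$$\mathcal E(f)=\frac1{n_2}\sum_y\mathcal E_1(f(\cdot,y))+\frac1{n_1}\sum_x\mathcal E_2(f(x,\cdot)).$$
Write $f=\sum_j\sigma_jU_j\otimes V_j=U\Sigma V^\top$, with $\sigma_j>0$ and singular vectors orthonormal for $\|\cdot\|_2$. Define
$$\mathcal F(r,\sigma)=\{f:\ \|f\|_\infty\le1,\ \ \mathcal E(f)\le1,\ \ \operatorname{rank}f\le r,\ \ \sigma_j\ge\sigma\text{ for all }j\}.$$
Any other smoothness budget can be absorbed into the edge weights. The minimax regret is
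$$R_T^*=\inf_{\text{policies}}\ \sup_{f\in\mathcal F(r,\sigma)}\mathbb E\sum_{\tau=1}^T\big[\max_zf(z)-f(z_\tau)\big].$$

We will show that it is governed by two quantities:
$$\Phi=T\kappa_2\,\varepsilon_1(\kappa_2^2T)+T\kappa_1\,\varepsilon_2(\kappa_1^2T),\tag{1}$$
$$\Psi=\sup_{\substack{s_1,s_2\ge\sigma^{-2}\\ \sigma^2s_1s_2\ge T}}\min\Big\{s_1,\ s_2,\ \frac{T\varepsilon_1(s_1)\varepsilon_2(s_2)}{\sigma}\Big\}.\tag{2}$$

The term $\Phi$ reflects that smoothness holds only on average. The item graph allows one column to be $\kappa_2$ times larger than a typical column, and that column is then $\kappa_2$ times rougher on the user graph.

The term $\Psi$ reflects that errors in the two factors multiply, changing a reward by $\varepsilon_1(s_1)\varepsilon_2(s_2)/\sigma$. Detecting them through the factors takes $\min\{s_1,s_2\}$ pulls of possibly poor actions. Detecting their product directly takes $\sigma^2s_1s_2\ge T$ pulls.

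## 3. Method

Let $\Lambda=\lceil C\log(2rn_1n_2T)\rceil$ for a large absolute constant $C$. The procedure stops as soon as $T$ pulls have been made.

> **Algorithm 1 (Pivot, Probe and Certify).**
> 1. Set $t=\sigma^{-2}+2(\Phi+\Psi)$. If $t\ge T$, play arbitrarily.
> 2. Otherwise, run the pivot search to obtain users $I$ and items $J$.
> 3. Run one probe and form the space $\mathcal W$ in (3).
> 4. Run Algorithm 2.

From now on, assume $t<T$ in all statements about the steps of the algorithm. Then $\sqrt t\,\varepsilon_i(t)\le\sqrt T\,\varepsilon_i(T)\le\Phi/\sqrt T$, so $\varepsilon_i(t)\le1/2$. Hence $\Pi_i^s$ is defined for every $s\ge t$.

### 3.1. Estimation of Subspaces from Pivots and Landmarks

**Pivot search.** Keep lists $I$ and $J$ of common length $m$, initially empty, with repetitions allowed. Let $M=f(I,J)$. For $z=(x,y)$, let $M^z$ be the submatrix obtained by appending $x$ to $I$ and $y$ to $J$. Write $\lambda_i$ for the ordinary $i$-th singular value, taken to be zero beyond the size of the matrix. Define the gain
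$$g(z)=\max_{i\le r+1}\big[\lambda_i(M^z)-(1+1/r)\lambda_i(M)\big]\in[0,m+1].$$

Put $h_0=\sigma/(200r^2\sqrt\Lambda)$. For each level $h=h_0,2h_0,4h_0,\ldots$ not exceeding $m+1$, do the following.

- Draw $\lceil\Lambda h^2/h_0^2\rceil$ uniform pairs $z$.
- For each, pull every entry of $M^z$ a total of $\lceil288\Lambda(m+1)^2/h^2\rceil$ times, and compute the gain from the averages.
- If this estimate is at least $3h/4$, append $x$ and $y$ to the lists and restart from level $h_0$.

The search ends when a pass through all levels appends nothing.

**Probe.** For each of the first $N_1(t)$ user landmarks $x$ and each $y\in J$, average $\lceil\varepsilon_1(t)^{-2}\rceil$ fresh pulls of $(x,y)$. Interpolate each column harmonically. Do the same for the rows in $I$, using the item landmarks and new pulls. A probe takes at most $4mt$ pulls and returns
$$\tilde C=\Pi_1^tf(\cdot,J)+\xi,\qquad \tilde R=\Pi_2^tf(I,\cdot)^\top+\xi',$$
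where $\xi$ and $\xi'$ are the interpolated noises.

Denote the first probe by $(\hat C,\hat R)$ and its column spaces by $\hat{\mathcal U},\hat{\mathcal V}$. Let $t_k=2^kt$, and let $K\ge0$ be the least integer with $\sigma^2t^22^K\ge T$. The working space is
$$\mathcal W=\mathcal S_1^{\kappa_2^2T}\otimes\hat{\mathcal V}\;+\;\hat{\mathcal U}\otimes\mathcal S_2^{\kappa_1^2T}\;+\;\sum_{k=0}^{K-1}\mathcal S_1^{t_k}\otimes\mathcal S_2^{t_{K-k}}.\tag{3}$$

### 3.2. Certified Action Selection Strategy

Theorem 2 below supplies numbers $D\ge\max\{1,\dim\mathcal W\}$ and $\eta$. It also attaches to every later probe a computable feature map $\phi$ bounded by $\eta$.

For a set $\mathcal B$ of actions, let $P$ be the orthogonal projection onto $\mathcal W|_{\mathcal B}$ under the uniform distribution on $\mathcal B$. Write $Pu(z)=\mathbb E_{Z\sim\mathcal B}[k(z,Z)u(Z)]$ and $\ell_z(u)=u(z)-Pu(z)$. We apply $\ell_z$ to feature maps coordinatewise.

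> **Algorithm 2 (Certified Elimination).** Initially all actions are active. In phase $p=1,2,\ldots$, set $\delta=2^{-p}$ and $e_p=\delta+4\sqrt\Lambda\,\eta$, and let $\mathcal B$ be the active set. Repeat steps 1–3, called a *sweep*, until $\mathcal B$ is empty.
> 1. Pull $8\Lambda$ blocks of $\lceil32D/\delta^2\rceil$ uniform actions $Z\in\mathcal B$, with rewards $Y$. For each $z\in\mathcal B$, let $\hat f(z)$ be the median of the block means of $k(z,Z)Y$.
> 2. Run $4\Lambda$ fresh probes, with feature maps $\phi^{(j)}$, and set $w(z)=\max_j\|\ell_z(\phi^{(j)})\|$.
> 3. Remove from $\mathcal B$ each $z$ with $k(z,z)\le4D$ and $w(z)\le4\sqrt\Lambda\,\eta$, and record its estimate $\hat f(z)$.
>
> End the phase by deactivating each action whose recorded estimate is more than $2e_p$ below the largest.

## 4. Theory

We first state the assumptions, then analyze the two stages, and finally give the overall upper and lower bounds. "With high probability" means outside a single event of probability at most $1/T$.

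### 4.1. Assumptions

**Assumption 1 (Rewards).** We have $f\in\mathcal F(r,\sigma)$, and the noises are independent standard Gaussians. The learner knows the graphs, $r$, $\sigma$ and $T$.

**Assumption 2 (Horizon).** We have $T\ge\sigma^{-2}$.

**Assumption 3 (Non-degenerate graphs).** There is $\beta\in(0,1]$ such that each graph carries a function $\chi_i$ with values in $[0,1]$ and $\mathcal E_i(\chi_i)\le1/\beta$, for which $\{\chi_i=0\}$ and $\{\chi_i=1\}$ each contain at least a fraction $\beta$ of the vertices.

Assumption 2 says that the weakest component can be detected within the horizon. Assumption 3 is used only for the lower bound. It says that smoothness permits two sizeable groups of users, or of items, to have different rewards.

### 4.2. Deriving Guarantees for Subspace Estimation

The landmarks provide both approximation spaces and hard instances.

**Lemma 1 (Landmarks).** *Every weighted graph has the following properties.*

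*(a) Suppose $\varepsilon(s)<1$. Then $\dim\mathcal S^s\le s\varepsilon(s)^2$, and $\mathcal S^s\subseteq\mathcal S^{s'}$ for $s'\ge s$. Each value of $\Pi^sa$ is a convex combination of landmark values of $a$. The set $\{a-\Pi^sa:\mathcal E(a)\le1\}$ is an $\varepsilon(s)$-ellipsoid.*

*(b) For each $s\ge1$, there are at least $\frac38s\varepsilon(s)^2$ functions $a_j\ge0$ with*
$$\max_xa_j(x)=\varepsilon(s),\qquad \sum_ja_j\le\varepsilon(s),\qquad \mathcal E(a_j)\le32,\qquad \|a_j\|_2^2\le6/s .$$

*(c) $\varepsilon(\sigma^{-2})\le6\sigma\kappa$.*

**Theorem 1 (Quality of the Pivots).** *Under Assumptions 1–2, with high probability, the pivot search takes $\tilde{\mathcal O}(\sigma^{-2})$ pulls and ends with $m=\tilde{\mathcal O}(1)$. Moreover, there are matrices $W_1,W_2$ of norm $\tilde{\mathcal O}(1)$ such that*
$$f(\cdot,J)W_1=U\Sigma,\qquad f(I,\cdot)^\top W_2=V\Sigma .$$

The learner does not need to know $W_1$ or $W_2$. For a probe with noises $\xi,\xi'$, they define the *surrogate*
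$$\tilde f=(U\Sigma+\xi W_1)\,\Sigma^{-1}\,(V\Sigma+\xi'W_2)^\top.\tag{4}$$

**Theorem 2 (Surrogates).** *Suppose the conclusion of Theorem 1 holds. There are known numbers $D=\tilde{\mathcal O}(t^2/T)$ and $\eta=\tilde{\mathcal O}(t/T)$ such that $\dim\mathcal W\le D$ and every later probe has two properties.*

*(a) For each linear functional $\ell$ fixed before the probe, $|\ell(\tilde f)|\ge|\ell(f)|$ with conditional probability at least $1/4$.*

*(b) The learner can compute an $\eta$-ellipsoid such that, with high probability, $\tilde f$ is the sum of an element of $\mathcal W$ and an element of this ellipsoid.*

### 4.3. Analyzing the Regret of Certified Action Selection

**Theorem 3 (Regret of Certified Elimination).** *In the setting of Theorem 2, with high probability, Algorithm 2 has regret $\tilde{\mathcal O}(t+\sqrt{DT}+\eta T)$.*

Treating the residual as arbitrary misspecification would put $\sqrt D\,\eta T$ in place of the last term.

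### 4.4. Deriving the Overall Regret and a Matching Lower Bound

**Theorem 4 (Overall Regret).** *Under Assumptions 1–2, for any two weighted graphs, Algorithm 1 has expected regret*
$$\tilde{\mathcal O}\big(\min\{T,\ \Phi+\Psi+\sigma^{-2}\}\big).$$

**Theorem 5 (Lower Bound).** *Under Assumptions 1–3, there are $c,\sigma_0>0$, depending only on $\beta$, such that for $r\ge2$ and $\sigma\le\sigma_0$,*
$$R_T^*\ge c\min\{T,\ \Phi+\Psi\}.$$
*The bound $R_T^*\ge c\min\{T,\Phi\}$ also holds for $r=1$.*

The lower bound applies to each given pair of graphs. Since $\Phi\ge\sqrt T$, the additive $\sigma^{-2}$ is absorbed on all graphs once $T\ge\sigma^{-4}$. On paths it is always absorbed, as Section 5 shows.

Let $R_i=T\varepsilon_i(T)$. Up to a constant, this is the regret bound obtained on graph $i$ alone by running a finite-armed bandit on the best number of landmarks.

**Corollary 1 (The Two Graphs Add).** *Under Assumptions 1–2,*
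$$R_T^*=\tilde{\mathcal O}\big(\kappa_2R_1+\kappa_1R_2+\sqrt{R_1R_2/\sigma}+\sigma^{-2}\big).$$
*If Assumption 3 also holds and $\beta$ and $\sigma\le\sigma_0$ are fixed, then $R_T^*=\tilde\Theta(R_1+R_2)$ for every $r\ge1$.*

## 5. Examples

### 5.1. The Impact of Graph Richness

Let $\gamma\in(0,1)$. Suppose both graphs have $\kappa_i\asymp\sigma^{-\gamma}$ and $\varepsilon_i(s)\lesssim s^{(\gamma-1)/2}$, with a matching lower estimate for $s\le T^2$. A smaller $\gamma$ means a more informative graph.

In (2), replacing $s_1$ and $s_2$ by their geometric mean $s$ preserves feasibility and loses at most a constant factor. It remains to maximize $\min\{s,Ts^{\gamma-1}/\sigma\}$ over $s\ge\sqrt T/\sigma$. This gives
$$\Phi\asymp T^{\frac{1+\gamma}2}\sigma^{-\gamma^2},\qquad \Psi\asymp\min\Big\{(T/\sigma)^{\frac1{2-\gamma}},\ T^{\frac{1+\gamma}2}\sigma^{-\gamma}\Big\}.\tag{5}$$
The exponent $\gamma^2$ contains one factor from each graph.

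### 5.2. Comparison with Either Structure Alone

Let each graph be a path on $n\ge T$ vertices with edge weights $n^2$. Its energy is a discretization of $\int_0^1a'(x)^2dx$.

**Corollary 2 (Two Paths).** *For $r\ge2$ and $T^{-1/2}\le\sigma\le\sigma_0$,*
$$R_T^*=\tilde\Theta\big(T^{3/4}\sigma^{-1/4}+(T/\sigma)^{2/3}\big).$$
*If the smoothness constraint is dropped, the minimax regret is $\Theta(T)$. The same is true if the constraints on rank and singular values are dropped.*

The first term dominates for $\sigma\ge T^{-1/5}$ and the second for smaller $\sigma$. In this example, no guarantee based on low rank alone or on graph smoothness alone can be sublinear.

## 6. Conclusion

The joint value of low rank and dual-graph information is described by (1) and (2). With a strong signal, the learner pays for each graph once. With a weaker signal, each graph magnifies the roughness permitted by the other, and errors in the two factors multiply.

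We have not determined the sharp power of $r$, the role of $\Psi$ at rank one, or the exact regret when $\Phi+\Psi\ll\sigma^{-2}$. Nonlinear links and action graphs that are not Cartesian products also remain open.

# Supplemental Material

In Appendices B–D, each exceptional event has conditional probability at most $2e^{-\Lambda}$. The number of such events is polynomial in $r,n_1n_2,T$ and $\Lambda$, so their union has probability at most $1/T$. To define these events, we let the routine in progress at round $T$ finish, while counting regret only up to $T$. We assume $f\ne0$, since otherwise there is no regret.

## Appendix A. Proof of Lemma 1

If $\rho_N<\infty$, every connected component meets $S_N$. The least-energy interpolant of $a$ is then unique and harmonic off $S_N$. It equals $\sum_{j\le N}a(x_j)h_j$, where $h_j$ interpolates the indicator of $x_j$. By the maximum principle, $h_j\ge0$ and $\sum_jh_j=1$.

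**(a)** Definition 1 gives $N(s)\le s\varepsilon(s)^2$ and $\rho_{N(s)}\le\varepsilon(s)$. For $s<s'$, adding the two optimality inequalities gives $(N(s)-N(s'))(1/s-1/s')\le0$. Hence $N(s)\le N(s')$, and the spaces are nested.

The interpolant is $\mathcal E$-orthogonal to the functions vanishing on the landmarks. The residual set is therefore the unit energy ball of those functions. Let $\phi(x)$ list the values at $x$ of an $\mathcal E$-orthonormal basis of them. Then $\|\phi(x)\|=\rho(x,S_{N(s)})\le\varepsilon(s)$.

**(b)** Write $\varepsilon=\varepsilon(s)$, and take the least $N$ with $\rho_N\le\varepsilon/2$. Since $N/s+\rho_N^2\ge\varepsilon^2$, we have $N\ge\frac34s\varepsilon^2$.

Minimizing $\mathcal E$ over the values outside $S_j$ gives a network on $S_j$, with conductances $c^{(j)}$. Eliminating one vertex $v$ replaces $c_{ab}$ by $c_{ab}+c_{av}c_{vb}/\sum_uc_{vu}$, or leaves it unchanged if $v$ is isolated. Thus $c^{(N)}_{ij}\le c^{(j)}_{ij}$ for $i<j\le N$.

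The weighted degree of $x_j$ in $c^{(N)}$ is $\mathcal E(h_j)$. Its weighted degree in $c^{(j)}$ is $\rho_{j-1}^{-2}$. Therefore
$$\sum_{j\le N}\mathcal E(h_j)=2\sum_{i<j\le N}c_{ij}^{(N)}\le2\sum_{j=2}^N\rho_{j-1}^{-2}\le\frac{8N}{\varepsilon^2}.$$
Put $a_j=\varepsilon h_j$. The average of $\mathcal E(a_j)$ is at most $8$. The average of $\|a_j\|_2^2$ is at most $\varepsilon^2/N\le4/(3s)$. By Markov's inequality, at least $N/2$ indices satisfy both stated bounds.

**(c)** Take $a_j$ from (b) with $s=\sigma^{-2}$. Then $a_j/(6\sigma)$ is feasible in Definition 2. ∎

## Appendix B. Proof of Theorem 1

**Step 1: cost.** With high probability, each entry estimated at level $h$ has error at most $h/(12(m+1))$. By Weyl's inequality, the estimated gain has error at most $h/4$. So a tested pair with $g\ge h$ is accepted, and an accepted pair has $g\ge h/2$.

Appending rows and columns never decreases a singular value. Each acceptance raises some $\lambda_i$ with $i\le r$ to at least $(1+1/r)\lambda_i+h_0/2$. After $m$ acceptances, some index has been raised at least $m/r$ times, so
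$$\tfrac12h_0(1+1/r)^{m/r-1}\le\|M\|\le m .$$
Hence $m=O(r^2\log(r/h_0))$, and there are at most $\Lambda$ levels. Each level costs $O(\Lambda^2(m+1)^4/h_0^2)$ pulls. The total is $\tilde{\mathcal O}(\sigma^{-2})$.

**Step 2: the final gain is small.** If more than a fraction $h_0^2/h^2$ of the pairs have $g\ge h$, then level $h$ misses all of them with probability at most $e^{-\Lambda}$. So, with high probability, this fraction is at most $h_0^2/h^2$ at every level when the search ends. Put $H=\max\{g,h_0\}$. Since $H^2\le h_0^2+\sum_h4h^2\mathbf 1\{g\ge h\}$, we obtain
$$\|H\|_2^2\le5\Lambda h_0^2.\tag{6}$$

**Step 3: minors.** Write $\lambda_i=\lambda_i(M)$. In the singular bases of $M$, the matrix $M^z$ becomes
$$\begin{pmatrix}\operatorname{diag}(\lambda_i)&q(y)\\ p(x)^\top&f(x,y)\end{pmatrix}.$$
Fix $z$, and let $k\le r$ be the number of indices with $\lambda_i\ge rH(z)$. The definition of the gain gives $\lambda_i(M^z)\le(1+2/r)\lambda_i$ for $i\le k$, and $\lambda_{k+1}(M^z)\le3rH$.

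A $j\times j$ minor is bounded in absolute value by the product of the top $j$ singular values. Put $\pi=\lambda_1\cdots\lambda_k$, and note that $(1+2/r)^r\le8$. Then $k\times k$ minors are at most $8\pi$, and $(k+1)\times(k+1)$ minors are at most $24rH\pi$.

We apply this to three kinds of minors built from the leading $k\times k$ block. Replacing its row or column $i$ by the last one gives
$$|p_i|,|q_i|\le8\lambda_i\qquad(i\le k).\tag{7}$$
Bordering it by row $i$ and the last column, or by column $i$ and the last row, gives
$$|p_i|,|q_i|\le24rH\qquad(i>k).\tag{8}$$
Bordering it by the last row and the last column gives
$$\Big|f(x,y)-\sum_{i\le k}p_iq_i/\lambda_i\Big|\le24rH.\tag{9}$$

**Step 4: the pivots capture the rank.** Let $k_0$ be the number of indices with $\lambda_i\ge rh_0$, so that $k\le k_0\le\operatorname{rank}f$. Let $\bar p_i,\bar q_i$ be the functions $p_i,q_i$ clipped to $[-8\lambda_i,8\lambda_i]$. Set
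$$\bar f=\sum_{i\le k_0}\bar p_i\otimes\bar q_i/\lambda_i .$$
At the pair $z$, the terms with $i\le k$ are unclipped by (7). Each remaining term is at most $64\lambda_i\le64rH$ in absolute value. With (9), this gives $|f-\bar f|\le88r^2H$.

By (6) and the choice of $h_0$, we get $\|f-\bar f\|_2<\sigma$. The Eckart–Young theorem then forces $k_0=\operatorname{rank}f$.

**Step 5: conditioning.** Since $M=U(I)\Sigma V(J)^\top$ has the rank of $f$, both $U(I)$ and $V(J)$ have full column rank. Thus $c(y)=M^+f(I,y)$ satisfies $V(y)=V(J)^\top c(y)$. By (7) and (8),
$$\|c(y)\|^2=\sum_{i\le k_0}q_i(y)^2/\lambda_i^2\le r\,(24H(x,y)/h_0)^2\quad\text{for every }x.$$
So $\mathbb E_y\|c(y)\|^2\le2880r\Lambda$ by (6). For every vector $w$,
$$\|w\|^2=\mathbb E_y\langle c(y),V(J)w\rangle^2\le2880r\Lambda\,\|V(J)w\|^2 .$$
Hence $W_1=V(J)(V(J)^\top V(J))^{-1}$ has norm $\tilde{\mathcal O}(1)$, and $f(\cdot,J)W_1=U\Sigma$. The argument for $W_2$ is symmetric. ∎

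## Appendix C. Proof of Theorem 2

**Part (a).** Given the past, the four pairs $(\pm\xi,\pm\xi')$ have the same law. By (4), the four corresponding surrogates average to $f$. For every realization, at least one of them therefore satisfies $|\ell(\tilde f)|\ge|\ell(f)|$. The four events have equal probability, so each has probability at least $1/4$.

**Dimension.** For $0\le k\le K$, the pair $(t_k,t_{K-k})$ is feasible in (2), and both entries exceed $\Psi$. Hence
$$\varepsilon_1(t_k)\,\varepsilon_2(t_{K-k})/\sigma\le\Psi/T.\tag{10}$$
By Lemma 1(a), each of the first two spaces in (3) has dimension at most $m\Phi^2/T$. If $K\ge1$, then $t_kt_{K-k}<2T/\sigma^2$. By (10), each remaining space has dimension at most $2\Psi^2/T$. Since $K\le1+\log_2T$, we may take $D=\tilde{\mathcal O}(t^2/T)$.

**Part (b).** Call a function *$\alpha$-small* if it belongs to an $\tilde{\mathcal O}(\alpha)$-ellipsoid that the learner can compute. We use three rules.

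- *Sums.* The sum of an $\alpha_1$-ellipsoid and an $\alpha_2$-ellipsoid lies in an $(\alpha_1+\alpha_2)$-ellipsoid. Use the features $(\phi_1/\sqrt{p_1},\phi_2/\sqrt{p_2})$ with $p_i=\alpha_i/(\alpha_1+\alpha_2)$.
- *Products.* Tensor products of their elements lie in the $\alpha_1\alpha_2$-ellipsoid with features $\phi_1(x)\otimes\phi_2(y)$.
- *Known subspaces.* In a known space of dimension at most $m$, the functions bounded by $\alpha$ lie in a $\sqrt m\,\alpha$-ellipsoid. This is John's theorem for the norm $\|\cdot\|_\infty$.

Put $A_j=\sigma_jU_j$ and $B_j=\sigma_jV_j$. Orthonormality gives
$$\sum_j\big[\mathcal E_1(A_j)+\mathcal E_2(B_j)\big]=\mathcal E(f)\le1 .$$
Also $|A_j(x)|=|\mathbb E_yf(x,y)V_j(y)|\le1$. Definition 2 therefore gives $\|U_j\|_\infty\le\kappa_1$.

Fix $j$, and let $\omega$ be column $j$ of $W_1$. Since $\tilde C\omega=\Pi_1^tA_j+\xi\omega$, we can write
$$A_j+\xi\omega=\hat a+a,\qquad \hat a=\hat C\omega\in\hat{\mathcal U},\qquad a=(\tilde C-\hat C)\omega+(A_j-\Pi_1^tA_j).$$
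With high probability, all entries of the column noise in every probe are at most $\sqrt{2\Lambda}\,\varepsilon_1(t)$ in absolute value. This holds at the landmarks by the Gaussian tail bound, and elsewhere by Lemma 1(a). Three facts follow.

1. *The function $\hat a/\sigma_j$ is $\kappa_1$-small.* It lies in $\hat{\mathcal U}$. Its supremum norm is at most $\kappa_1+\tilde{\mathcal O}(\varepsilon_1(t)/\sigma)$, which is $\tilde{\mathcal O}(\kappa_1)$ by Lemma 1(c) and $t\ge\sigma^{-2}$.
2. *The function $a$ is $\varepsilon_1(t)$-small.* Its first summand lies in the column space of the observed matrix $\tilde C-\hat C$, so the third rule applies. Lemma 1(a) covers the second summand.
3. *For $s\ge t$, the function $a-\Pi_1^sa$ is $\varepsilon_1(s)$-small.* Since $a-A_j\in\mathcal S_1^t\subseteq\mathcal S_1^s$, it equals $A_j-\Pi_1^sA_j$.

Define $\hat b$ and $b$ in the same way on the item side. The $j$-th of the at most $r$ terms of $\tilde f$ is
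$$\sigma_j^{-1}\big(\hat a\otimes\hat b+a\otimes\hat b+\hat a\otimes b+a\otimes b\big).$$

The first product lies in $\mathcal W$, because $\hat{\mathcal U}\subseteq\mathcal S_1^t$.

For the second, take $s=\kappa_2^2T$. Then $\Pi_1^sa\otimes\hat b\in\mathcal W$. The remainder $(a-\Pi_1^sa)\otimes\hat b/\sigma_j$ is $\kappa_2\varepsilon_1(s)$-small, and $\kappa_2\varepsilon_1(s)\le\Phi/T$. The third product is symmetric.

For the fourth, put $Q_{-1}=0$, $Q_k=\Pi_1^{t_k}$ and $a_k=(Q_k-Q_{k-1})a\in\mathcal S_1^{t_k}$. Facts 2 and 3, with $\varepsilon_1(t_{k-1})\le\sqrt2\,\varepsilon_1(t_k)$ for $k\ge1$, show that $a-Q_{k-1}a$ and $a_k$ are both $\varepsilon_1(t_k)$-small. Now
$$a\otimes b=\sum_{k=0}^{K-1}a_k\otimes\Pi_2^{t_{K-k}}b+\sum_{k=0}^{K-1}a_k\otimes\big(b-\Pi_2^{t_{K-k}}b\big)+(a-Q_{K-1}a)\otimes b .$$
The first sum lies in $\mathcal W$. By (10), every other term is $(\Psi/T)$-small after division by $\sigma_j\ge\sigma$.

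Adding these $\tilde{\mathcal O}(1)$ remainders gives $\eta=\tilde{\mathcal O}((\Phi+\Psi)/T)=\tilde{\mathcal O}(t/T)$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Recorded estimates are accurate.** Condition on the past at the start of a sweep. This fixes $\mathcal B$, $P$ and all the functionals $\ell_z$.

The variable $k(z,Z)Y$ has mean $Pf(z)$. Its second moment is at most $2\,\mathbb E\,k(z,Z)^2=2k(z,z)$. If $k(z,z)\le4D$, Chebyshev's inequality shows that a block mean errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\Lambda}$.

By Theorem 2(a), except with probability $(3/4)^{4\Lambda}\le e^{-\Lambda}$, some probe $j$ has $|\ell_z(f)|\le|\ell_z(\tilde f^{(j)})|$. The functional $\ell_z$ vanishes on $\mathcal W$. By Theorem 2(b) and the Cauchy–Schwarz inequality,
$$|f(z)-Pf(z)|\le\|\ell_z(\phi^{(j)})\|\le w(z).$$
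Every recorded estimate thus has error at most $e_p$.

**Each sweep halves $\mathcal B$.** The average of $k(z,z)$ over $\mathcal B$ is $\operatorname{rank}P\le D$. The complementary projection $u\mapsto u-Pu$ is a contraction, so the average of $\|\ell_z(\phi^{(j)})\|^2$ is at most $\eta^2$. Hence the average of $w^2$ is at most $4\Lambda\eta^2$.

By Markov's inequality, each test in step 3 fails on at most a quarter of $\mathcal B$. A phase therefore has at most $\Lambda$ sweeps.

**Regret.** Phase $p$ takes at least $4^p$ pulls, so at most $\Lambda$ phases begin. There are at most $4\Lambda^3$ probes, and they contribute regret $\tilde{\mathcal O}(t)$.

An optimal action is never deactivated, and survivors of phase $p$ have gap at most $4e_p$. So every action active in phase $p$ has gap at most $8e_p$. For $p=1$, this holds because all gaps are at most $2$.

Let $T_p$ be the number of pulls made in step 1 during phase $p$. Then $T_p\le\min\{T,\tilde{\mathcal O}(D4^p)\}$, so $2^{-p}T_p=\tilde{\mathcal O}(\sqrt{DT})$. Summing $8e_pT_p$ over the phases proves Theorem 3.

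For Theorem 4, the regret is always at most $2T$, which settles the case $t\ge T$. If $t<T$, the pivot search and the first probe cost $\tilde{\mathcal O}(t)$. Theorems 2 and 3 bound the remaining regret by $\tilde{\mathcal O}(t)$. The exceptional event adds at most $2$ in expectation. ∎

## Appendix E. Proof of Theorem 5

Constants in this appendix depend only on $\beta$, and we take $\sigma_0\le1/2$. We use the identity
$$\mathcal E(a\otimes b)=\mathcal E_1(a)\|b\|_2^2+\|a\|_2^2\,\mathcal E_2(b)\tag{11}$$
and a standard testing argument.

**Lemma E.1.** *Fix a policy and reward functions $f_0,f_1,\dots,f_N$ with $N\ge2$. Suppose each action has gap less than $\Delta$ under at most one of $f_1,\dots,f_N$. Suppose also that*
$$\frac1N\sum_{j=1}^N\mathbb E_{f_0}\sum_{\tau\le T}(f_j-f_0)^2(z_\tau)\le\frac14 .$$
*Then the expected regret under some $f_j$ is at least $T\Delta/4$.*

*Proof.* The average Kullback–Leibler divergence from the law under $f_0$ to the law under $f_j$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

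Let $F_j$ be the fraction of rounds spent on actions whose $f_j$-gap is less than $\Delta$. Since $\sum_jF_j\le1$, the average of $\mathbb E_{f_0}F_j$ is at most $1/2$. So the average of $\mathbb E_{f_j}F_j$ is at most $3/4$. ∎

**Step 1: the bound $c\sqrt T$.** Let $\delta=\frac12\sqrt{\beta/T}$, and take
$$f_0=\tfrac12,\qquad f_1=(\tfrac12+\delta\chi_1)\otimes1,\qquad f_2=(\tfrac12+\delta(1-\chi_1))\otimes1 .$$
Both $f_1$ and $f_2$ lie in $\mathcal F(1,\sigma)$. The two gaps of any action sum to $\delta$. Lemma E.1 with $\Delta=\delta/2$ gives $R_T^*\ge c\sqrt T$.

**Step 2: the term $\Phi$.** Let $v$ attain $\kappa_2$ in Definition 2, and put $w=\max\{1,|v|/4\}$. Then
$$1\le\|w\|_2^2\le2,\qquad \mathcal E_2(w)\le\frac1{16\sigma^2},\qquad \frac{\kappa_2}4\le\|w\|_\infty\le\kappa_2,\qquad \sigma\|w\|_\infty\le\frac12 .$$
Take the functions $a_j$ of Lemma 1(b) on the user graph, at $s=\kappa_2^2T\ge\sigma^{-2}$. Write $\varepsilon=\varepsilon_1(s)$. If there is only one function, then $T\kappa_2\varepsilon=\sqrt{Ts\varepsilon^2}=O(\sqrt T)$, and Step 1 suffices.

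Otherwise, for a small constant $c_1$, put
$$\theta=c_1\min\{1,1/(\kappa_2\varepsilon)\},\qquad f_0=\sigma\cdot1\otimes w,\qquad f_j=(\sigma+\theta a_j)\otimes w .$$
We have $\sigma\le\|\sigma+\theta a_j\|_2\le2\sigma$. By (11), $\mathcal E(f_j)\le64\theta^2+\frac14\le1$. Also $\|f_j\|_\infty\le\frac12+c_1\le1$ and $\|f_j\|_2\ge\sigma$. So $f_j\in\mathcal F(1,\sigma)$.

At every action, the average of $(f_j-f_0)^2$ is at most $8\theta^2\kappa_2^2/(3s)\le1/(4T)$. The $f_j$-gap of $(x,y)$ is at least $\theta\kappa_2\varepsilon/8$ unless $a_j(x)>\varepsilon/2$, and that inequality holds for at most one $j$. Lemma E.1 gives
$$R_T^*\ge c\min\{T,\ T\kappa_2\varepsilon_1(\kappa_2^2T)\}.$$
Exchanging the two graphs gives the other summand of $\Phi$.

**Step 3: instances for the term $\Psi$.** Fix $(s_1,s_2)$ feasible in (2), and write $\varepsilon_i=\varepsilon_i(s_i)$. Take the families $a_j$ and $b_k$ of Lemma 1(b) on the two graphs, at budgets $s_1$ and $s_2$.

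After replacing $\chi_i$ by $1-\chi_i$ if necessary, at least half of each family attains its maximum in $\{\chi_i\le1/2\}$. Keep only those members. Define
$$g_i=\min\{1,(3-4\chi_i)_+\},\qquad u_i=(4\chi_i-3)_+ .$$
These two functions have disjoint supports and energy at most $16/\beta$.

Replace $a_j$ by $\min\{a_j,g_1\}$ and $b_k$ by $\min\{b_k,g_2\}$. The maxima are unchanged. The energies are at most $32+16/\beta$, because the energy of a minimum is at most the sum of the two energies. At every vertex, the average of $a_j^2$ is at most $16/(3s_1)$, and the average of $b_k^2$ is at most $16/(3s_2)$.

If only one pair $(j,k)$ remains, then $s_i\varepsilon_i^2\le16/3$ for both $i$. In that case $T\varepsilon_1\varepsilon_2/\sigma=O(\sqrt T)$, and Step 1 suffices.

Otherwise, choose a small constant $c_0$ and then a small $c_1\le c_0/4$. Let $\sigma_0=c_0\beta/8$ and $\bar\sigma=4\sigma/\beta\le c_0/2$. Put $\theta=c_1\min\{1,\sqrt{\sigma/(\varepsilon_1\varepsilon_2)}\}$, and define
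$$f_0=c_0\,g_1\otimes g_2+\bar\sigma\,u_1\otimes u_2,$$
$$f_{jk}=c_0\,g_1\otimes g_2+\bar\sigma\Big(u_1+\frac\theta{\bar\sigma}a_j\Big)\otimes\Big(u_2+\frac\theta{\bar\sigma}b_k\Big).$$
Their difference is
$$f_{jk}-f_0=\theta\,a_j\otimes u_2+\theta\,u_1\otimes b_k+\frac{\theta^2}{\bar\sigma}\,a_j\otimes b_k.\tag{12}$$
The last term has maximum
$$\Delta=\frac{\theta^2\varepsilon_1\varepsilon_2}{\bar\sigma}=\frac{\beta c_1^2}4\min\Big\{1,\frac{\varepsilon_1\varepsilon_2}\sigma\Big\}.$$

We check that $f_0$ and all $f_{jk}$ lie in $\mathcal F(2,\sigma)$.

- *Boundedness.* The supremum norm is at most $c_0+\bar\sigma+2\theta+\Delta\le1$.
- *Smoothness.* Since $s_i\ge\sigma^{-2}$, we have $\|a_j\|_2,\|b_k\|_2\le\sqrt6\,\sigma$. By (11), (12) and the triangle inequality, $\mathcal E^{1/2}\le C(c_0+\bar\sigma+\theta+\theta^2)\le1$.
- *Singular values.* Assumption 3 gives $\|\alpha g_i+\alpha'u_i\|_2^2\ge\beta(\alpha^2+\alpha'^2)$. The perturbations $\theta a_j/\bar\sigma$ and $\theta b_k/\bar\sigma$ have norm at most $\sqrt\beta/2$. So each two-column factor has smallest singular value at least $\sqrt\beta/2$. Both singular values of the product are then at least $\beta\bar\sigma/4=\sigma$.

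**Step 4: the regret on these instances.** Call $(x,y)$ *costly* if $u_1(x)>0$ or $u_2(y)>0$. Both $g_1\otimes g_2$ and $a_j\otimes b_k$ vanish on costly actions.

Under $f_0$, costly actions have gap at least $c_0/2$. If a policy pulls them at least $\min\{s_1,s_2\}$ times in expectation under $f_0$, its regret there is at least $c\min\{s_1,s_2\}$.

Suppose it pulls them fewer times. The first two terms of (12) vanish off the costly actions. So the average of $(f_{jk}-f_0)^2(z)$ over $(j,k)$ is at most
$$Cc_1^2\Big[\Big(\frac1{s_1}+\frac1{s_2}\Big)\mathbf 1\{z\text{ is costly}\}+\frac1{\sigma^2s_1s_2}\Big].$$
Since $\sigma^2s_1s_2\ge T$, the expected sum over all rounds is at most $3Cc_1^2\le1/4$.

Under $f_{jk}$, some action has reward $c_0+\Delta$. Costly actions have reward at most $\bar\sigma+2\theta\le c_0$. Any other action has gap less than $\Delta/2$ only if $a_j(x)>\varepsilon_1/2$ and $b_k(y)>\varepsilon_2/2$, which holds for at most one pair $(j,k)$. Lemma E.1 gives regret at least $T\Delta/8$.

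In both cases,
$$R_T^*\ge c\min\{T,\ s_1,\ s_2,\ T\varepsilon_1(s_1)\varepsilon_2(s_2)/\sigma\}.$$
Taking the supremum over feasible pairs and combining with Step 2 proves the theorem. ∎

## Appendix F. Proofs of Corollaries 1 and 2

**Corollary 1.** Since $\varepsilon_i$ is nonincreasing and $\sqrt s\,\varepsilon_i(s)$ is nondecreasing,
$$R_1+R_2\le\Phi\le\kappa_2R_1+\kappa_1R_2 .$$
For a pair feasible in (2), put $s=\min\{s_1,s_2,T\}$. Then $\varepsilon_i(s_i)\le\sqrt{T/s}\,\varepsilon_i(T)$, and so
$$\min\Big\{s,\frac{T\varepsilon_1(s_1)\varepsilon_2(s_2)}\sigma\Big\}\le\min\Big\{s,\frac{R_1R_2}{\sigma s}\Big\}\le\sqrt{R_1R_2/\sigma}.$$
Thus $\min\{T,\Psi\}\le\sqrt{R_1R_2/\sigma}$. Now apply Theorems 4 and 5, using $\kappa_i\le1/\sigma$ and $R_i\le T$. ∎

**Corollary 2.** On the path, $\rho(x,S)^2$ lies between $\operatorname{dist}(x,S)/(2n)$ and $\operatorname{dist}(x,S)/n$. For $N<n$, the first $N+1$ landmarks are therefore pairwise at least $n\rho_N^2$ apart, which gives $\rho_N^2\le1/N$. For $N\le n/2$, some vertex is at distance at least $n/(8N)$ from $S_N$, which gives $\rho_N^2\ge1/(16N)$. Hence $\varepsilon(s)\lesssim s^{-1/4}$ for all $s\ge1$, with a matching lower estimate for $s\le n^2$.

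Summing the increments of $v^2$ along the path gives
$$\|v\|_\infty^2\le\|v\|_2^2+2\|v\|_2\,\mathcal E(v)^{1/2}.$$
With Lemma 1(c), this shows $\kappa\asymp\sigma^{-1/2}$. A linear ramp across the middle third of the path verifies Assumption 3 with an absolute $\beta$.

So (5) holds with $\gamma=1/2$. For $T\ge\sigma^{-2}$, it gives
$$\Phi\asymp T^{3/4}\sigma^{-1/4},\qquad \Psi\asymp(T/\sigma)^{2/3}\ge\sigma^{-2}.$$
Both are $O(T)$, so Theorems 4 and 5 give the stated rate.

Dropping smoothness amounts to deleting all edges. Then $\varepsilon_i(T)=1$ because $n\ge T$, and Theorem 5 gives regret $\Omega(T)$.

Dropping the constraints on rank and singular values gives a class that contains $\mathcal F(2,T^{-1/2})$. For that class $\Psi\asymp T$, and Theorem 5 again gives regret $\Omega(T)$. ∎
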